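# A DESIGN-FREE KERNEL REPRESENTATION OF THE MONOTONE SMOOTHING SPLINE AND THE EXACT RANGE OF ITS ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

**Running headline:** Kernel representation of the monotone spline.

*Abstract:* The monotone smoothing spline with a first-derivative penalty is compared with the kernel estimator given by its Green's function. For every sample size, design, tuning parameter $\alpha$ and non-decreasing regression function, their expected absolute difference at $t$ is at most $C\nu^2/\{n\alpha\tau'(t)\}$. Here $\tau$ is the smoothed regression function, and the errors, possibly dependent, are only required to have sums over $L$ consecutive terms with $L^p$ norm at most $\nu\sqrt L$, for some $p>2$. The constant depends on $p$ alone, and the order of the bound is attained. For equally spaced designs, i.i.d. errors with finite variance and $n^{-2}\ll\alpha\ll1$, the estimator is asymptotically normal if and only if one explicit signal-to-noise ratio diverges. The remaining subsequential limit laws are identified.

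*Key words and phrases:* Asymptotic normality, Green's function, Isotonic regression, Maximum principle, Smoothing spline.

## 1 Introduction

A dose-response curve may be known to increase even though little else is known about it. It can have thresholds, plateaus and jumps, and the doses are seldom evenly spread. The isotonic least squares estimator needs no smoothness, but it is a step function. Its limit laws were found by Wright in [17], and for general local shapes by Mallick, Sarkar and Kuchibhotla in [6]. Mammen in [7] combined it with kernel smoothing, and Tantiyaswasdikul and Woodroofe in [14] added a roughness penalty to the least squares criterion. The latter estimator is our subject. Mammen and Thomas-Agnan in [8] give rates of convergence for constrained splines, and Groeneboom and Jongbloed in [3] use the same penalty for hazard rates.

The closest earlier work is that of Pal and Woodroofe [11], who adapted the equivalent kernel method of Silverman [13] and Nychka [10]. With $\beta=\alpha^{-1/2}$, their Theorem 2 writes the estimator as a Laplace kernel estimator plus the remainder
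$$\beta\,O_P(n^{-2/3}\log n)+e^{-\beta t(1-t)}O_P(\beta).$$
They assume equally spaced points, i.i.d. errors with exponential moments, and a twice continuously differentiable regression function with derivative bounded away from zero. Wang and Shen in [16] and [12] extended the method to monotone P-splines, again for smooth regression functions. The argument of [11] rests on the distance between the cumulative sum diagram and its convex minorant, and this is why it needs a positive derivative. We use a barrier argument instead.

Section 2 states a comparison principle for the estimator, and Section 3 has the main results. Theorem 1 is a finite sample representation for all designs, all $\alpha$ and all monotone functions, under a moment condition of order $p>2$. In the setting of [11], with $\alpha=n^{-2/5}$, it lowers the remainder at an interior point from $n^{-7/15}\log n$ to $n^{-3/5}$. Theorems 2 and 3 concern equally spaced designs, i.i.d. errors with finite variance and $n^{-2}\ll\alpha\ll1$. They determine exactly when the estimator is asymptotically normal and what happens otherwise. Section 4 gives applications, and the longer proofs are in the Appendix.

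## 2 The Smoothing Spline

Let $n\ge2$, $0\le t_1<\dots<t_n\le1$, and
$$Y_i=\phi(t_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $\phi:[0,1]\to\mathbb R$ is non-decreasing. For $\alpha>0$, let $\hat f$ minimize
$$\frac1n\sum_{i=1}^n\{Y_i-f(t_i)\}^2+\alpha\int_0^1f'(t)^2\,dt$$
over the non-decreasing absolutely continuous functions. Let $f^\circ$ be the minimizer without the constraint, and let $\tau$ be $f^\circ$ computed from the noiseless data. All three functions are linear between design points and constant outside $[t_1,t_n]$. We write $\hat f_i=\hat f(t_i)$, and similarly for the others.

For $t\in[0,1]$, let $k=k(t)$ be the largest index $k\le n-1$ with $t_k\le t$, and put $k=1$ if $t<t_1$. By $\tau'(t)$ we mean the slope of $\tau$ on $(t_k,t_{k+1})$. The letters $c$ and $C$, when not otherwise specified, denote positive constants that may change from line to line.

### 2.1 Characterization and comparison

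Let $F,F^\circ,T,G,\Phi,S$ be the partial sums, indexed by $0,\dots,n$, of the values of $\hat f,f^\circ,\tau,Y,\phi,\epsilon$. For $1\le j\le n-1$ put
$$\Delta x_j=x_{j+1}-2x_j+x_{j-1},\qquad \kappa_j=\frac{t_{j+1}-t_j}{n\alpha}.$$
The characterization in [14] (Theorem 1 and equation (3) of [11]) is
$$\Delta F=\kappa(F-G)_+,\qquad F_0=G_0,\quad F_n=G_n.\tag{1}$$
The normal equations are $\Delta F^\circ=\kappa(F^\circ-G)$ and $\Delta T=\kappa(T-\Phi)$, with the corresponding boundary values. Define
$$q=T-\Phi,\qquad X=F-T,\qquad X^\circ=F^\circ-T,\qquad r=(G-F)_+=(S-X-q)_+ .$$
Then $q_k=n\alpha\tau'(t)$, both $X$ and $X^\circ$ equal $S$ at $0$ and $n$, and
$$\Delta X=\kappa\max(X-S,-q),\qquad \Delta X^\circ=\kappa(X^\circ-S).\tag{2}$$

**Lemma 1.** *Let $y_0\le S_0$ and $y_n\le S_n$.*

*Property A: If $\Delta y\ge\kappa\max(y-S,-q)$, then $y\le X$.*

*Property B: If $\Delta y\ge\kappa(y-S)$, then $y\le X^\circ$. This remains true when all the inequalities, including those at $0$ and $n$, are reversed.*

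*Property C: $X\le X^\circ$, that is, $F\le F^\circ$.*

*Proof:* If $y-X$ had a positive maximum, then $\Delta(y-X)<0$ at the leftmost maximizer. But (2) gives $\Delta(y-X)\ge0$ wherever $y>X$. Property B is proved in the same way, and Property C is the case $y=X$. $\square$

## 3 Finite sample and asymptotic properties of the estimator

### 3.1 Green's function

Let $u$ and $v$ solve $\Delta x=\kappa x$, with $u_0=0$, $u_1=1$ and $v_0=1$, $v_n=0$. The increments $\dot u_i=u_i-u_{i-1}$ and $\dot v_i=v_{i-1}-v_i$ are positive. The Wronskian is constant, so
$$\dot u_iv_i+u_i\dot v_i=\dot u_iv_{i-1}+u_{i-1}\dot v_i=1.\tag{3}$$
The Green's function $\Gamma(i,j)=u_{i\wedge j}v_{i\vee j}$ vanishes at $i=0,n$ and satisfies $(\kappa-\Delta)\Gamma(\cdot,j)=\delta_j$. Since $(\kappa-\Delta)(F^\circ-G)=\Delta G$, we have
$$F_j^\circ-G_j=\sum_{i=1}^{n-1}\Gamma(j,i)(Y_{i+1}-Y_i),\qquad q_j=\sum_{i=1}^{n-1}\Gamma(j,i)(\phi_{i+1}-\phi_i)\ge0.\tag{4}$$
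Differencing and summing by parts gives
$$f^\circ(t)=\sum_iK(t,i)Y_i,\qquad K(t_j,i)=\dot u_{i\wedge j}\,\dot v_{i\vee j},$$
with $K$ interpolated in $t$ as $f^\circ$ is. The weights are positive and add to one.

For each $i$, the ratio $\Gamma(j,i)/v_j$ is non-decreasing in $j$ and $\Gamma(j,i)/u_j$ is non-increasing. By (4), the same is true of $q_j/v_j$ and $q_j/u_j$. This is the Harnack inequality
$$q_i\ge q_j\,\Gamma(i,j)/\Gamma(j,j),\qquad 1\le j\le n-1.\tag{5}$$

The first proposition bounds the remainder $R=\hat f-f^\circ$ in terms of $r$, and the second bounds $r$.

**Proposition 1.** *For all $t\in[0,1]$,*
$$|R(t)|\le\frac1{u_k}\sum_{j\le k}\kappa_ju_jr_j+\frac1{v_k}\sum_{j\ge k}\kappa_jv_jr_j .$$

*Proof:* By (1), $V=F^\circ-F$ satisfies $(\kappa-\Delta)V=\kappa r$ with zero boundary values. So $V=\sum_j\Gamma(\cdot,j)\kappa_jr_j$, and
$$R(t_i)=V_{i-1}-V_i=\dot v_i\sum_{j<i}\kappa_ju_jr_j-\dot u_i\sum_{j\ge i}\kappa_jv_jr_j .$$
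For $i=k$ and $i=k+1$, (3) gives $\dot v_i\le1/u_k$ and $\dot u_i\le1/v_k$. Finally, $R(t)$ is a convex combination of these two values. $\square$

**Proposition 2.** *For $1\le j\le n-1$ and $c\ge0$, let*
$$b_j(c)=\max_{0\le i\le n}\{|S_i-S_j|-c|i-j|\},\qquad B_i=b_j(c)+c|i-j|+2c\Gamma(i,j).$$
*Then $|X_i^\circ-S_j|\le B_i$ for all $i$. If $2c\Gamma(j,j)\le q_j$, then also $X_i\ge S_j-B_i$ and*
$$r_i\le\{2b_j(c)+2c|i-j|+2c\Gamma(i,j)-q_i\}_+\le2b_j(c)+2c|i-j|.\tag{6}$$

*Proof:* Let $y=S_j-B$. The corners of $|i-j|$ and $2\Gamma(i,j)$ at $j$ cancel, so $\Delta y_i=-2c\kappa_i\Gamma(i,j)$. By the definition of $b_j(c)$, we have $y_i-S_i\le-2c\Gamma(i,j)$. Property B gives $y\le X^\circ$, and the upper bound on $X^\circ$ is symmetric.

If $2c\Gamma(j,j)\le q_j$, then $2c\Gamma(i,j)\le q_i$ for every $i$ by (5). Property A now gives $y\le X$. Insert this and $S_i-S_j\le b_j(c)+c|i-j|$ into $r=(S-X-q)_+$ to get (6). $\square$

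### 3.2 The representation for an arbitrary design

**Theorem 1.** *Suppose that, for some $p>2$ and $\nu>0$,*
$$E|S_i-S_j|^p\le\nu^p|i-j|^{p/2},\qquad 0\le i,j\le n.\tag{7}$$
*Then for every design, every $\alpha>0$, every non-decreasing $\phi$ and every $t\in[0,1]$,*
$$\hat f(t)=\tau(t)+\sum_{i=1}^nK(t,i)\epsilon_i+R(t),\qquad E|R(t)|\le\frac{C_p\,\nu^2}{n\alpha\,\tau'(t)},$$
*where $C_p$ depends only on $p$.*

By (4), $\tau'(t)>0$ unless $\phi$ is constant on the design. By Burkholder's inequality, (7) holds for martingale differences, with $\nu$ a multiple of $\max_i\|\epsilon_i\|_p$.

*Proof:* Under (7), the maximal inequality of Móricz [9] states that
$$E\max_{|i-j|\le L}|S_i-S_j|^p\le C\nu^pL^{p/2}.$$
If $b_j(c)>x$, then for some integer $l\ge0$ the maximum with $L=2^lx/c$ exceeds $2^{l-1}x$. Summing over $l$ gives $P\{b_j(c)>x\}\le C\{\nu^2/(cx)\}^{p/2}$. With $\gamma=p/2-1>0$, integration yields
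$$Eb_j(c)\le\frac{C\nu^2}c,\qquad E\{b_j(c)-x\}_+\le\frac{C\nu^2}c\Big(\frac{\nu^2}{cx}\Big)^{\gamma}.\tag{8}$$
(For random walks, the first bound goes back to Kingman [5].)

Assume $q_k>0$ and put $\rho=q_k/v_k$. The two sums in Proposition 1 are symmetric, so it is enough to prove
$$\sum_{j\ge k}\kappa_jv_j\,Er_j\le C\nu^2/\rho.\tag{9}$$
Since $\kappa_iv_i=\dot v_i-\dot v_{i+1}$, summation by parts and (3) give
$$\sum_{i\ge j}\kappa_iv_i\le\dot v_j\le\frac1{u_j},\qquad\sum_{i\ge j}(i-j)\kappa_iv_i\le v_j.\tag{10}$$
For $j\ge k$ we have $q_j\ge\rho v_j$ by (5), so (6) is available at $j$ for all $c\le\rho/(2u_j)$. We split the sum (9) according to the decreasing sequence
$$z_j=\frac{\rho^2v_j}{\nu^2u_j}.$$

First let $z_j\ge1$. Take $i=j$ and $c=\rho/(4u_j)$ in (6). This gives $r_j\le2\{b_j(c)-\rho v_j/4\}_+$, and by (8),
$$\kappa_jv_j\,Er_j\le\frac{C\nu^2}\rho\,\kappa_ju_jv_j\,z_j^{-\gamma}.$$
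Consider the block of indices with $2^l\le z_j<2^{l+1}$, and let $j_1$ be its first index. As $v$ is decreasing, $u_j\le2u_{j_1}$ on the block. By (10), the sum of $\kappa_ju_jv_j$ over the block is at most $2$. The indices with $z_j\ge1$ therefore contribute at most $C(\nu^2/\rho)\sum_{l\ge0}2^{-l\gamma}$.

Now let $j$ be the first index $j\ge k$ with $z_j<1$, if there is one below $n$. Use (6) at this single $j$, with $c=\rho/(2u_j)$. For all $i\ge j$,
$$Er_i\le C\nu^2u_j/\rho+\rho(i-j)/u_j .$$
By (10), these indices contribute at most $C\nu^2/\rho+\rho v_j/u_j=(C+z_j)\nu^2/\rho$. This proves (9). $\square$

*Remark:* The design enters the bound only through $\tau'(t)$. Clusters and gaps are allowed, there is no boundary term, and $\phi$ may be discontinuous or constant near $t$.

**Corollary 1.** *Let the errors be i.i.d. with a fixed law having mean zero, variance $\sigma^2>0$ and a finite moment of some order $p>2$. Let the design, $\phi$, $t$ and $\alpha$ depend on $n$ in any way, and put $\sigma_n^2=\sigma^2\sum_iK(t,i)^2$. If $\max_iK(t,i)/\sigma_n\to0$ and $n\alpha\tau'(t)\sigma_n\to\infty$, then $\{\hat f(t)-\tau(t)\}/\sigma_n\Rightarrow N(0,1)$.*

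*Proof:* The first condition implies Lindeberg's condition. The second gives $E|R(t)|=o(\sigma_n)$. $\square$

### 3.3 Equally spaced designs

From now on $t_i=i/n$, and the errors are i.i.d. with a fixed law having mean zero and variance $\sigma^2\in(0,\infty)$. Put $m=n\sqrt\alpha$ and $d=\lfloor m\rfloor$, and assume $1\le m\le n$. Define $\theta$ by $2\sinh(\theta/2)=1/m$, so that $0.96\le m\theta\le1$. Then $\kappa_j=m^{-2}$,
$$u_i=\frac{\sinh\theta i}{\sinh\theta},\qquad v_i=\frac{\sinh\theta(n-i)}{\sinh\theta n},$$
and
$$K(t_j,i)=\frac{\cosh\theta(i\wedge j-\frac12)\,\cosh\theta(n+\frac12-i\vee j)}{m^2\sinh\theta\,\sinh\theta n}\asymp\frac{e^{-\theta|i-j|}}m .$$
This is a discrete Laplace kernel together with its reflections at the two ends. In particular, $\sigma_n^2\asymp\sigma^2/m$.

Let $w_i=1-e^{-2\theta\min(i,n-i)}$, and define the local signal-to-noise ratio $\lambda_n$ by
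$$J_j=\sum_{i=1}^{n-1}w_ie^{-\theta|i-j|}(\phi_{i+1}-\phi_i),\qquad\lambda_n=\lambda_n(t)=\frac{\sqrt m\,J_k}\sigma .$$
The formulas for $u$ and $v$ give
$$\Gamma(i,j)\le\tfrac m2\,w_ie^{-\theta|i-j|},\qquad w_ie^{-\theta|i-j|}\le\frac{\Gamma(i,j)}{\Gamma(j,j)}\le e^{-\theta|i-j|}.$$
They also give $\Gamma(i,j)\ge\frac m4e^{-\theta|i-j|}$ when $m\le i,j\le n-m$. From (4) and Proposition 1 we obtain
$$\Gamma(j,j)J_j\le q_j\le\tfrac m2J_j,\qquad J_i\le e^{\theta|i-j|}J_j,\qquad|R(t)|\le\frac2{m^2}\sum_je^{-\theta|j-k|}r_j.\tag{11}$$

For $m\le k\le n-m$ we thus have $q_k\asymp\lambda_n\sigma\sqrt m$. When $p>2$ moments exist, Theorem 1 then says that $E|R(t)|\le C\sigma_n/\lambda_n$. The next proposition, proved in the Appendix, shows that this order is attained.

**Proposition 3.** *There are absolute constants $c,\lambda_0>0$ with the following property. Let the errors be normal, and fix $m\ge1$ and $\lambda\ge\lambda_0$. For all large $n$ there are a function $\phi$ with a single jump, and a point $t$ with $m\le k\le n-m$, such that $\lambda/e\le\lambda_n(t)\le\lambda$ and*
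$$E|R(t)|\ge\frac{c\,\sigma^2}{n\alpha\,\tau'(t)}.$$

The representation in [11] is uniform in $t$ and $\alpha$. Under its hypotheses, ours is uniform too.

**Corollary 2.** *Suppose that the errors have a moment generating function near $0$, and that $\phi(y)-\phi(x)\ge\delta(y-x)$ for a fixed $\delta>0$ and all $x<y$. Then*
$$\sup_{n^{-2}\le\alpha\le1}\ \sup_{0\le t\le1}\ n\alpha|R(t)|=O_P(\log n).$$

*Proof:* By Bernstein's inequality, with probability tending to one, $|S_i-S_j|\le C\{(|i-j|\log n)^{1/2}+\log n\}$ for all $i,j$. On this event $b_j(c)\le C(1+1/c)\log n$ for all $j$ and $c>0$. Also, $J_j$ is at least a constant multiple of $m/n$. So (6) and (11) give $r_j\le2b_j(J_j/2)\le C(n/m)\log n$, and hence $|R(t)|\le Cm^{-2}n\log n$. $\square$

The order $\beta^2\log n/n$ is smaller than $\beta n^{-2/3}\log n$ whenever $\alpha n^{2/3}\to\infty$, which is the range considered in Corollary 1 of [11].

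### 3.4 The range of asymptotic normality

In this subsection $\phi$, $t$ and $\alpha$ may depend on $n$ in any way, subject to
$$\alpha\to0,\qquad n^2\alpha\to\infty.\tag{12}$$
Only a finite variance is required.

**Theorem 2.** *In the setting of Section 3.3 and under (12), the following are equivalent.*

*(i) $\lambda_n\to\infty$.*

*(ii) $R(t)=o_P(\sigma_n)$.*

*(iii) $\{\hat f(t)-\tau(t)\}/\sigma_n\Rightarrow N(0,1)$.*

*(iv) $\{\hat f(t)-\mu_n\}/\varsigma_n\Rightarrow N(0,1)$ for some constants $\mu_n$ and $\varsigma_n>0$.*

Necessity comes from a description of the other limits. Reversing the order and the signs of the data replaces $k$ by $n-k$ and preserves $\lambda_n$, so we may take $k\le n/2$. Let $W$ be a two-sided standard Brownian motion.

**Theorem 3.** *In the setting of Theorem 2, let $k\le n/2$, $\lambda_n\to\lambda<\infty$ and $k/m\to A\in[0,\infty]$. Every subsequence has a further subsequence along which the following holds.*

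*(a) Suppose $\lambda>0$ or $A<\infty$. Then $q_{k+\lfloor sm\rfloor}/(\sigma\sqrt m)$ converges to a continuous function $Q(s)\ge0$ on $(-A,\infty)$, and*
$$\sqrt m\,\{\hat f(t)-\tau(t)\}/\sigma\Rightarrow x'(0).$$
*Here $x$ is the unique solution of*
$$x''=\max(x-W,-Q),\qquad x(s)=o(|s|)\ \text{as }|s|\to\infty,\qquad x(-A)=W(-A)\ \text{if }A<\infty.\tag{13}$$

*(b) Suppose $\lambda=0$ and $A=\infty$. Put $\tau_i=-\infty$ for $i\le0$ and $\tau_i=\infty$ for $i>n$. Let $\ell$ be the least positive integer with $\sqrt\ell(\tau_{k+\ell}-\tau_{k+1-\ell})\ge\sigma$. Then $\ell/m\to\infty$, the functions*
$$\psi_n(s)=\sqrt\ell\,\{\tau_{k+\lceil s\ell\rceil}-\tau(t)\}/\sigma$$
*converge pointwise to some $\psi:\mathbb R\to[-\infty,\infty]$, and*
$$\sqrt\ell\,\{\hat f(t)-\tau(t)\}/\sigma\Rightarrow H'(0).$$
*Here $H$ is the greatest convex minorant of $\Psi+W$, where $\Psi(s)=\int_0^s\psi$.*

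*In both cases the limit law is non-degenerate and is not normal.*

*Remark:* Limits of the form (b) were obtained for the unpenalized estimator in [6] and [17]. Here the drift comes from $\tau$ rather than $\phi$, and Section 4 shows that this matters. Intermediate laws at a critical bandwidth are known for isotonized kernel estimators [1, 15]. Tail estimates are used in [4] to show that a limit law of total variation denoising is not normal. The proof of Theorem 3 is in the Appendix.

*Proof of Theorem 2:* Assume (i), and put
$$M_j=\max_i\frac{|S_i-S_j|}{m+|i-j|},\qquad M=M_k.$$
Kolmogorov's inequality on dyadic blocks gives $M=O_P(m^{-1/2})$. So $M\le J_k/2$ with probability tending to one. On this event apply (6) with $j=k$ and $c=M$. Since $b_k(M)\le mM$,
$$r_i\le\{3M(m+|i-k|)-q_i\}_+ .$$

Fix $\delta,L>0$, and consider the indices with $\delta m\le i\le n-\delta m$ and $|i-k|\le Lm$. For these, (11) gives $q_i\ge c_{\delta,L}\lambda_n\sigma\sqrt m$. With probability tending to one, $r_i=0$ for all of them. The other indices contribute at most $CM\{\delta+(1+L)e^{-L/2}\}$ to the last bound in (11). Letting $\delta\to0$ and $L\to\infty$ proves (ii).

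Since $\max_iK(t,i)/\sigma_n=O(m^{-1/2})$, the Lindeberg theorem shows that (ii) implies (iii), and (iii) implies (iv). If (i) fails, Theorem 3 supplies a subsequence with a non-degenerate limit that is not normal. By the convergence of types theorem, (iv) then fails. $\square$

*Remark:* The representation of Theorem 1 is design-free, but necessity has been proved only for equally spaced points.

## 4 Applications

Fix $\phi$ and $t\in(0,1)$, and assume the setting of Theorem 2. Extend $\phi$ by constants outside $[0,1]$, and put $h=\sqrt\alpha$ and $\omega(x)=\phi(t+x)-\phi(t-x)$. Grouping the terms of $J_k$ gives, for large $n$,
$$c\,\omega(h)\le J_k\le C\sum_{l\ge1}e^{-l/2}\omega(lh).\tag{14}$$

### 4.1 Local power behaviour

Suppose $\omega(x)\asymp x^\gamma$ as $x\downarrow0$, for some $\gamma\ge0$. By (14), $\lambda_n^2\asymp n\alpha^{\gamma+1/2}$. So $\hat f(t)$ is asymptotically normal if and only if $n\alpha^{\gamma+1/2}\to\infty$. This covers jumps ($\gamma=0$), and the Cantor function at points of the Cantor set ($\gamma=\log2/\log3$).

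If $\phi'(t)>0$, the condition is $\alpha n^{2/3}\to\infty$, and when $p>2$ moments exist Theorem 1 gives $E|R(t)|=O\{1/(n\alpha)\}$. Suppose also that $\phi''(t)$ exists. Up to $O(e^{-c/h})$ in total variation, $K(t_k,\cdot)$ is a two-sided geometric law with mean $k$ and variance $2m^2$. Hence $\tau(t)=\phi(t)+\alpha\phi''(t)+o(\alpha)$ and $\sigma_n^2\sim\sigma^2\beta/(4n)$. The normal limit in Corollary 1 of [11] therefore holds with a finite variance and differentiability at the single point $t$. Its lower restriction on $\alpha$ is necessary.

### 4.2 Stationary points

Suppose that $\phi''(t)$ exists and $\phi'(t)=0$. Then $\omega(x)=o(x^2)$, and (14) gives $\lambda_n\to0$ whenever $\alpha=O(n^{-2/5})$. No centering or scaling makes $\hat f(t)$ asymptotically normal for such $\alpha$. The positivity of the derivative, which [11] introduces in its Section 2, thus cannot be dropped from its Corollary 1.

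### 4.3 Plateaus

Let $\phi$ be constant on $(x_1,x_2)\ni t$, with jumps at $x_1>0$ and $x_2<1$. Put $D=\min(t-x_1,x_2-t)$, and suppose $h\log n\to L\in(0,\infty)$. Then $\lambda_n=n^{1/2-D/L+o(1)}$. If $L>2D$, the estimator is asymptotically normal, although $\phi$ is flat near $t$.

Let $L<2D$. For $s\in(x_1,x_2)$, the formula for $K$ gives
$$\tau(s)-\phi(t)=n^{-(x_2-s)/L+o(1)}-n^{-(s-x_1)/L+o(1)}.$$
So $\sqrt n\{\tau(s)-\phi(t)\}$ tends to $0$ inside $I=[x_1+L/2,\ x_2-L/2]$ and to $\pm\infty$ outside it. By Theorem 3(b) and Brownian scaling, $\sqrt n\{\hat f(t)-\phi(t)\}/\sigma$ converges in law to the slope at $t$ of the convex minorant of Brownian motion on $I$. A vanishing penalty thus shortens the plateau by a fixed amount at each end.

## 5 Appendix

Throughout, $U=X^\circ-S=F^\circ-G-q$.

### Proof of Proposition 3

Let $\phi$ have one jump, between $t_k$ and $t_{k+1}$ with $k=\lfloor n/2\rfloor$, of such a size that $\sqrt mJ_k/\sigma=\lambda$. Let $\mathcal B$ consist of the $d$ consecutive integers starting at $k+\lceil\theta^{-1}\log\lambda\rceil$. For large $n$, all the indices below lie in $[m,n-m]$.

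By (4), $U_j$ is a linear combination of the $\epsilon_i$ with coefficients of absolute size $\asymp e^{-\theta|i-j|}$. So it is centered normal with variance $\asymp\sigma^2m$. With $V=F^\circ-F\ge0$, we have $r=(V-q-U)_+\ge(-q-U)_+$. On $\mathcal B$, (11) gives $q_j\le\sigma\sqrt m/2$. Hence
$$\zeta=d^{-1}\sum_{j\in\mathcal B}\min(r_j,\sigma\sqrt m)\quad\text{satisfies}\quad E\zeta\ge c\sigma\sqrt m .$$

Let $k\le i\le k+d$. Then $q_i\ge\lambda\sigma\sqrt m/(4e)$. Also $V_i=m^{-2}\sum_j\Gamma(i,j)r_j\ge c_1\zeta/\lambda$, for an absolute constant $c_1\in(0,1]$. Therefore
$$m^2\Delta V_i=\min(V_i,q_i+U_i)\ge c_1\zeta/\lambda-(\sigma\sqrt m-q_i-U_i)_+ .$$
The last term has expectation at most $C\sigma\sqrt m\,e^{-c\lambda^2}$. For $\lambda\ge\lambda_0$ it follows that
$$E\{R(t_k)-R(t_{k+d})\}=\sum_{i=k}^{k+d-1}E\Delta V_i\ge\frac{c\,\sigma}{\lambda\sqrt m}.$$
At both points $\sigma^2/q_i\le4e\sigma/(\lambda\sqrt m)$, so one of them has the required property. $\square$

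### Proof of Theorem 3: preliminaries

In case (a), put $\ell=m$. In case (b), we first check that $\ell/m\to\infty$. Since $\tau_{j+1}-\tau_j=q_j/m^2$, (11) shows that for fixed $L$ and all $l\le Lm$,
$$\sqrt l\,(\tau_{k+l}-\tau_{k+1-l})\le L^{3/2}e^L\lambda_n\sigma\to0 .$$
So $\ell>Lm$ for all large $n$.

Let $\mathcal C$ be the separable Banach space of continuous $\xi:\mathbb R\to\mathbb R$ with $\xi(0)=0$ and $\xi(s)=o(|s|)$ at infinity, under the norm $\sup|\xi(s)|/(1+|s|)$. Extend the errors to a two-sided i.i.d. sequence. On the grid $\mathbb Z/\ell$, define
$$W_n(s)=\frac{S_{k+s\ell}-S_k}{\sigma\sqrt\ell},\qquad X_n(s)=\frac{X_{k+s\ell}-S_k}{\sigma\sqrt\ell},\qquad Q_n(s)=\frac{q_{k+s\ell}}{\sigma\sqrt\ell},$$
the last two within the range of the design, and interpolate linearly. Define $X_n^\circ$ in the same way as $X_n$.

Kolmogorov's inequality gives $P\{\sup_{|s|\ge L}|W_n(s)/s|>\delta\}\le C/(L\delta^2)$. Together with Donsker's theorem, this shows that $W_n\Rightarrow W$ in $\mathcal C$. By the extended continuous mapping theorem, we may replace $W_n$ by deterministic paths $\xi_n\to\xi$ in $\mathcal C$ and find the limit of
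$$Z_n=\sqrt\ell\,\{\hat f(t)-\tau(t)\}/\sigma .$$
Let $\Delta_n$ be $\ell^2$ times the second difference on the grid, and put $\eta=m/\ell$. Then (2) becomes
$$\eta^2\Delta_nX_n=\max(X_n-\xi_n,-Q_n).\tag{15}$$

### Proof of Theorem 3(a)

*Step 1: compactness.* Here $\eta=1$. By (11), $0\le Q_n(s)\le\lambda_ne^{|s|}/2$ on the grid. Also $\Delta_nQ_n\le Q_n$, because $(\kappa-\Delta)q\ge0$. So the $Q_n$ are locally bounded and uniformly semi-concave on compact sets. A subsequence therefore converges locally uniformly on $(-A,\infty)$ to some $Q$. If $A=\infty$, then (5) and (11) give $Q(s)\ge\lambda e^{-|s|}/4>0$.

For each $\delta>0$ there is a $C_\delta$ such that $|\xi_n(s)|\le C_\delta+\delta|s|$ for all $s$ and all large $n$. Property C and Proposition 2 with $j=k$ give $X_n(s)\le C_\delta+\delta(1+|s|)$. If $A=\infty$ and $\delta<\lambda/2$, Proposition 2 also gives $X_n(s)\ge-C_\delta-\delta(1+|s|)$. If $A<\infty$, Property A instead gives $X_n(s)\ge-C_\delta-\delta(s+2k/m)$.

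By (15), $X_n$ and $\Delta_nX_n$ are bounded on bounded sets. So every subsequence has a further one along which $X_n$ and its slopes converge locally uniformly. The limit solves (13) with $\xi$ in place of $W$.

*Step 2: uniqueness.* Let $x_1,x_2$ be two solutions and $y=x_1-x_2$. Then $yy''\ge0$, so $|y|$ is convex, and it is $o(|s|)$. If $A<\infty$, then $y(-A)=0$ forces $y=0$. If $A=\infty$, then $y$ is constant. A non-zero constant would force $x_1''=-Q<0$ everywhere, which is incompatible with $x_1(s)=o(|s|)$. So the solution is unique.

Since $Z_n$ lies between the two slopes of $X_n$ at $0$, we conclude that $Z_n\to z(\xi):=x'(0)$.

*Step 3: non-degeneracy.* The convergence holds for every sequence $\xi_n\to\xi$, so $z$ is continuous on $\mathcal C$. Smooth compactly supported paths are dense in $\mathcal C$, so the law of $W$ has full support by the Cameron–Martin theorem. As $z(0)=0$, it suffices to find one $\xi$ with $z(\xi)\ne0$.

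If $A=\infty$, take a smooth compactly supported $x$ with $x(0)=x''(0)=0$ and $x'(0)\ne0$, scaled so that $x''\ge-Q$. If $A<\infty$, take a smooth convex $x$ that equals $-s$ for $s\le1$ and is constant for $s\ge2$. In both cases $x$ solves (13) for $\xi=x-x''$, where $\xi$ is continued as a constant to the left of $-A$.

*Step 4: the upper tail.* Let $k<j\le n$, and let $i$ be the largest index $i\le k$ with $F_i\ge G_i$. By (1), $\hat f_{i+1}=\dots=\hat f_{k+1}$. By monotonicity and Property C,
$$(j-i)\hat f_{k+1}\le F_j-F_i\le F_j^\circ-G_i=\Phi_j-\Phi_i+q_j+U_j+S_j-S_i .$$
Now $\Phi$ is convex, and $\Phi_j-\Phi_k+q_j=T_j-T_k+q_k\le(j-k)\tau_j+q_k$. Hence
$$\hat f(t)\le\hat f_{k+1}\le\tau_j+\frac{q_k+|U_j|}{j-k}+\max_{i\le k}\frac{S_j-S_i}{j-i}.$$
Proposition 2 with $c=M_j$ gives $|U_j|\le2mM_j$.

Take $j=k+\lceil Lm\rceil$ with $L\ge1$, use (11), and pass to the limit. For a constant $C_L$,
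$$z(W)\le C_L+\frac2L\sup_s\frac{|W(s)-W(L)|}{1+|s-L|}+\sup_{s\le0}\frac{W(L)-W(s)}{L-s}.$$
The first supremum exceeds $y$ with probability at most $4e^{-2y^2}$. By time inversion, the second has the law of $|N(0,1/L)|$. Thus $P\{z(W)>C_L+2y\}\le5e^{-Ly^2/2}$ for all $y>0$. Since $L$ is arbitrary, the upper tail is lighter than that of any non-degenerate normal law. $\square$

### Proof of Theorem 3(b)

Here $\eta\to0$. By Helly's theorem, $\psi_n\to\psi$ along a subsequence. The limit is non-decreasing, and the definition of $\ell$ gives
$$s\psi(s)\ge0,\qquad|\psi|\le1\ \text{on }(-1,1),\qquad\psi(1)-\psi(-1)\ge1 .$$
Let $(-a_-,a_+)$ be the interior of the set where $\psi$ is finite.

Put $\Psi_n(s)=\int_0^s\psi_n$, so that $Q_n=\eta^2\Delta_n\Psi_n$. The function $H_n=X_n+\Psi_n$ is convex, and $Z_n$ lies between its two slopes at $0$. Let $\psi^N$ and $\psi_n^N$ be the truncations of $\psi$ and $\psi_n$ to $[-N,N]$, with integrals $\Psi^N$ and $\Psi_n^N$. Until Step 4, $H$ denotes the greatest convex minorant of $\Psi+\xi$.

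*Step 1: a curvature bound.* We claim that for fixed $N$,
$$0\le\Delta_n\Psi_n^N\le\Delta_n\Psi_n,\qquad\max\ \eta^2\Delta_n\Psi_n^N\to0,\tag{16}$$
at the grid points with indices $i=1,\dots,n-1$. The first part holds because truncation is a monotone contraction.

For $|i-k|\le d$, (11) gives $Q_n\le e\lambda_n\sqrt\eta/2\to0$. Let $i>k+d$. If $\Delta_n\Psi^N_n\ne0$ at $i$, then $\sqrt\ell\{\tau_i-\tau(t)\}<N\sigma$. For $i-d\le j<i$, (5) gives $q_j\ge q_iu_j/u_i\ge q_i/4$, because $j>k\ge m$. Hence
$$\tau_i-\tau(t)\ge\tau_i-\tau_{i-d}\ge d(\tau_{i+1}-\tau_i)/4 .$$
It follows that $\eta^2\Delta_n\Psi_n^N\le4N\eta^2\ell/d\le8N\eta$. The case $i<k-d$ is symmetric.

*Step 2: a lower bound for $H_n$.* Let $\Lambda$ be an affine function with
$$\Lambda(s)\le\Psi(s)+\xi(s)-\varepsilon(1+|s|)\quad\text{for all }s,\tag{17}$$
for some $\varepsilon>0$. Choose $L\ge1$ such that $|\xi_n(s)|+|\Lambda(0)|\le\varepsilon|s|/8$ for $|s|\ge L$ and all large $n$. Since $\Psi^N\uparrow\Psi$, compactness gives an $N$ for which
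$$\Psi^N+\xi-\Lambda>\varepsilon(1+|s|)/2\quad\text{on }[-L,L].$$
For large $n$ the same inequality holds with $\Psi_n^N$ and $\xi_n$.

The convex function $g=\Psi_n^N-\Lambda$ then satisfies $g(\pm L)-g(0)\ge3\varepsilon L/8$. So $g(s)\ge-\Lambda(0)+3\varepsilon|s|/8$ for $|s|\ge L$. Therefore $g+\xi_n\ge\varepsilon/4$ on the whole line. By (16), for large $n$ the function $y=-g$ satisfies
$$\eta^2\Delta_ny\ge\max(y-\xi_n,-Q_n),\qquad y\le\xi_n .$$
Property A gives $X_n\ge y$, and so $H_n\ge\Lambda+\Psi_n-\Psi_n^N\ge\Lambda$.

Some affine $\Lambda_0$ satisfies (17): take a slope strictly between $\psi(-1)$ and $\psi(1)$ and a low enough intercept. If $\Lambda_1$ is a supporting line of $H$, then $(1-\delta)\Lambda_1+\delta\Lambda_0$ also satisfies (17), for each $\delta\in(0,1)$ and a suitable $\varepsilon$. Hence $\liminf H_n\ge H$ on $(-a_-,a_+)$.

*Step 3: an upper bound for $H_n$.* Let $s_n$ be grid points converging to $s\in(-a_-,a_+)$. For each $\delta>0$ there is a $c$ such that $|\xi_n(s')-\xi_n(s_n)|\le\delta+c|s'-s_n|$ for all $s'$ and all large $n$. Proposition 2 gives $|X_n^\circ(s_n)-\xi_n(s_n)|\le\delta+c\eta$. By Property C, $\limsup H_n\le\Psi+\xi$. The left side is convex, so it is at most $H$.

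Thus $H_n\to H$ on $(-a_-,a_+)$, and $Z_n\to H'(0)$ whenever this derivative exists. For $\xi=W$ it exists almost surely. Indeed, $H(0)=0$ would imply $W(s)\ge-C|s|$ near $0$, which is a null event. So $H(0)<0$, and $H$ is affine near $0$.

*Step 4: non-degeneracy.* Let $Z=H'(0)$, with $\xi=W$. Let $I_-(z)$ and $I_+(z)$ be the infima of $\Psi(s)+W(s)-zs$ over $s\le0$ and $s\ge0$. They are independent, and the switching relation (see [2]) reads
$$\{Z>z\}\subset\{I_-(z)<I_+(z)\}\subset\{Z\ge z\}.\tag{18}$$
To check it, suppose $Z>z$. Then $I_+\ge H(0)$, while $\min(I_-,I_+)=\inf_s\{H(s)-zs\}<H(0)$. Symmetrically, $Z<z$ implies $I_+<I_-$.

For $\psi(-1)<z<\psi(1)$, both infima are finite and their laws are unbounded below. So $P(Z\ge z)>0$ and $P(Z\le z)>0$ for all such $z$, and $Z$ is non-degenerate.

*Step 5: tail estimates.* Let $0<L<a_+$. By (18) and the convexity of $\Psi$, the event $Z>z$ implies
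$$z<\frac{\Psi(L)}L+\sup_{s\le0}\frac{W(L)-W(s)}{L-s}.$$
Hence
$$P(Z>z)\le\exp[-L\{z-\Psi(L)/L\}^2/2]\quad\text{for }z\ge\Psi(L)/L.\tag{19}$$
This excludes normality if $a_+=\infty$, and by symmetry if $a_-=\infty$. So let both be finite, and write $a=a_+$.

We next bound the tail from below. For $z>1$ we have $I_-(z)\le W(-z^{-2})+2/z$, so $P\{I_-(z)<-1/z\}$ is bounded away from zero. Fix $N$ and $\delta>0$, and put
$$\vartheta=z-\psi^N,\qquad\mathcal A=\{\xi:\ -1/z<\xi<\delta\text{ on }[0,a]\}.$$
Since $\Psi\ge\Psi^N$, the Cameron–Martin formula gives
$$P\{I_+(z)\ge-1/z\}\ge E\Big[\exp\Big(-\int_0^a\vartheta\,dW-\frac12\int_0^a\vartheta^2\Big);\ W\in\mathcal A\Big].$$
For large $z$, integration by parts shows that $|\int_0^a\vartheta\,dW|\le\delta(z+N)$ on $\mathcal A$. Also $P(W\in\mathcal A)\ge c_\delta/z$: let $W$ hit $\delta/2$ before $-1/z$, and then stay in $(0,\delta)$ for a time $a$. By (18) and independence,
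$$\log P(Z\ge z)\ge-az^2/2+z\{\Psi^N(a)-\delta\}-O(\log z).\tag{20}$$

*Step 6: non-normality.* Suppose that $Z$ is $N(\mu,\varsigma^2)$. The quadratic terms in (19) and (20) force $\varsigma^{-2}=a_+$. The linear term in (20) then gives $a_+\mu\ge\Psi(a_+)\ge0$, on letting $\delta\to0$ and $N\to\infty$. By symmetry, $-a_-\mu\ge\Psi(-a_-)\ge0$. So $\mu=0$, and $\Psi$ vanishes on $(-a_-,a_+)$.

In this case $-I_-(z)\le\zeta:=\sup_{s\le0}\{zs-W(s)\}$, which is exponential with rate $2z$ and independent of $I_+(z)$. Let $g_a$ be the $N(0,a)$ density. The Cameron–Martin formula and the reflection principle give, for $x>0$,
$$P\{I_+(z)>-x\}=e^{-az^2/2+zx}\int_0^\infty e^{-zy}\{g_a(y-x)-g_a(y+x)\}\,dy\le Cxe^{zx}z^{-2}e^{-az^2/2},$$
because the expression in braces is at most $Cxy$. Since $E(\zeta e^{z\zeta})=2/z$, (18) yields
$$P(Z>z)\le Cz^{-3}e^{-az^2/2}.$$
The tail of $N(0,1/a)$ has exact order $z^{-1}e^{-az^2/2}$, which is a contradiction. $\square$
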